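\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{On the extremality of spheres for the lower tail in Wicksell's
corpuscle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-dimensional sections of a stationary isotropic system of
convex particles in $\R^n$, for any $1\le k\le n-1$. We prove that the
volume of a typical section grows in the increasing concave order when
each particle is replaced by the ball with the same $(n-k)$th intrinsic
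volume. Thus Wicksell's integral equation becomes, after one
integration, an inequality for all convex shapes, and equality at a
single point characterises spheres. The same holds for the mean width
of the section and, if $k\le n-2$, for each of its intrinsic volumes of
positive order. Sharp bounds for sample minima and for fractional and
negative moments follow.
\end{abstract}

\section{Wicksell's problem for convex particles}
\label{sec:wicksell}

Let a stationary and isotropic system of convex bodies (compact convex
sets with interior points) in $\R^n$ be cut by a $k$-dimensional plane,
where $1\le k\le n-1$, and put $r=n-k$. Write $V_i$ for the $i$th
intrinsic volume, $B^d$ for the unit ball of $\R^d$ and $\kappa_d$ for
its volume. We measure a particle $K$ and a section $C$ by the radii
\[
 b(K)=\left(\frac{V_r(K)}{V_r(B^n)}\right)^{1/r},\qquad
 \rho_j(C)=\left(\frac{V_j(C)}{V_j(B^k)}\right)^{1/j},\quad 1\le j\le k\,.
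\]
A random plane is as likely to hit $K$ as to hit a ball of radius
$b(K)$. The number $\rho_k(C)$ is the radius of the $k$-ball with the
volume of $C$, and $2\rho_1(C)$ is the mean width of $C$.

Let $\Xi$ be the typical particle and $F$ the distribution function of
$b(\Xi)$, and assume that $M_r=\E\, b(\Xi)^r<\infty$. By Campbell's
theorem (see \cite{SW08} for the model), the radius $\rho_j$ of the
typical section has the distribution function
\begin{equation}\label{eq:G}
 G_j(x)=\frac1{M_r}\,\E\,\mu\{E:\ \Xi\cap E\ne\emptyset,\
 \rho_j(\Xi\cap E)\le x\}\,.
\end{equation}
Here $\mu$ is the motion invariant measure on $k$-planes that gives
mass $1$ to the planes hitting $B^n$. For spherical particles every
$G_j$ equals
\begin{equation}\label{eq:wicksell}
 F^{(r)}(x)=1-\frac1{M_r}\int_x^\infty(u^2-x^2)^{r/2}\,dF(u)\,,
 \quad x>0\,,
\end{equation}
which is Wicksell's equation \cite{Wi25}. The upper tail in
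\eqref{eq:wicksell} was studied by Drees and Reiss \cite{DR92}.
K\"otzer and Molchanov \cite{KM06} showed that, if $F$ lies in a domain
of attraction for minima, then $F^{(r)}$ lies in a Weibull domain with
index at most $2$.

Real particles are seldom spheres. There are substitutes for
\eqref{eq:wicksell} when all particles have one known shape, see e.g.\
\cite{JJV24}. We ask what remains of it when nothing is known except
convexity. The answer is that spheres have the lightest lower tail, in
the exact sense that
\begin{equation}\label{eq:main}
 \int_0^x u^{j-1}G_j(u)\,du\ \ge\ \int_0^x u^{j-1}F^{(r)}(u)\,du\,,
 \quad x>0\,,
\end{equation}
with equality for some $x$ only if $\Xi$ is almost surely a ball. We
prove this for all $n$ and $k$, provided that
\begin{equation}\label{eq:range}
 j\in\{1,k\}\,,\qquad\text{or}\qquad r\ge2\ \text{ and }\ 1\le j\le k\,.
\end{equation}
In $\R^3$ this covers every case: areas and perimeters of planar
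sections, and lengths of chords. The case $r=1$, $1<j<k$, which occurs
only for $n\ge4$, is left open.

For a single body $K$, the limit $x\to\infty$ of \eqref{eq:main} is
Alexandrov's inequality between $V_{r+j}(K)$ and $V_r(K)$. So
\eqref{eq:main} refines that inequality from the mean of a random
section to its distribution. The closest earlier results concern the
moments $\int V_k(K\cap E)^a\,\mu(dE)$, called intersection integrals
in \cite{MXYZ26}. Schneider \cite{Sc85} compared integer moments with
the volume of $K$, and inequalities of Brunn--Minkowski type appear in
\cite{LWZ26,LLS26}. For $k=1$ and $0<a<1$ the moment is a multiple of a
fractional perimeter, and its sharp bound by the surface area was a
problem of Maz'ya. This was recently solved, even without convexity, in
the plane \cite{FI26,LYYYZ26} and then in all dimensions
\cite{FLZ26,FILYYYZ26}. The case $n=2$, $a=-1$ belongs to the work of
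O'Hara and Solanes \cite{OS15} on the M\"obius energy of planar
domains. For convex bodies, Corollary~\ref{cor:moments} extends these
chord inequalities to sections of every dimension and to the whole
range $-2/k<a<1$.

\section{Integral geometry and curvature flow}
\label{sec:tools}

We use \cite{Sc14,SW08} as references for convex and integral geometry.
The measure $\mu$ is the image of $\kappa_r^{-1}\,dy\,dL$ under
$(L,y)\mapsto L+y$, where $L$ is a uniformly distributed
$k$-dimensional subspace and $y\in L^\perp$. For a compact convex set
$K$ put
\[
 U_i(K)=\frac{V_i(K)}{V_i(B^n)}\,,\qquad
 X_j(K,E)=\frac{V_j(K\cap E)}{V_j(B^k)}\,,\qquad
 c_p=r\int_0^1(1-y^2)^{p/2}y^{r-1}\,dy\,,
\]
where $V_j(\emptyset)=0$ and $p>-2$. Crofton's formula reads
\begin{equation}\label{eq:crofton}
 \int X_j(K,E)\,\mu(dE)=c_j\,U_{r+j}(K)\,,\quad 0\le j\le k\,.
\end{equation}
In particular, the planes hitting $K$ have measure $b(K)^r$.
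Alexandrov's inequalities state that, for a convex body $K$,
\begin{equation}\label{eq:alex}
 U_l(K)^{1/l}\le U_i(K)^{1/i}\,,\quad 1\le i<l\le n\,,
\end{equation}
with equality only for balls. The functional to be estimated is
\[
 J_j(K,t)=\int\min\{X_j(K,E),t\}\,\mu(dE)\,,\quad t>0\,.
\]
The planes that hit a convex body but miss its interior form a
$\mu$-null set. Hence $J_j(\cdot,t)$ is continuous on convex bodies in
the Hausdorff metric, by dominated convergence. For a ball,
\begin{equation}\label{eq:Jball}
 J_j(bB^n,t)=r\int_0^b\min\{(b^2-y^2)^{j/2},t\}\,y^{r-1}\,dy\,.
\end{equation}

Call $K$ \emph{smooth} if $\partial K$ is of class $C^\infty$ with
positive principal curvatures. Let $\nu$ be the outer unit normal,
$\sigma$ the surface measure divided by $n\kappa_n$, and $H_i$ the
$i$th elementary symmetric function of the principal curvatures divided
by $\binom{n-1}{i}$, with $H_0=1$. By Newton's inequalities,
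$H_i/H_{i-1}$ is non-increasing in $i$. If $K_s$ is a smooth family of
smooth bodies with outer normal velocity $v$, then
\begin{equation}\label{eq:variation}
 U_{i-1}(K_s)=\int_{\partial K_s}H_{n-i}\,d\sigma\,,\qquad
 \frac{d}{ds}U_i(K_s)=i\int_{\partial K_s}vH_{n-i}\,d\sigma\,,\qquad
 1\le i\le n\,.
\end{equation}

If $E=L+y$ meets the interior of a smooth body $K$, then $K\cap E$ is a
smooth body in $E$, whose curvature functions we denote by $H_i^E$. For
$x\in E\cap\partial K$ let $\xi=\xi(E,x)\in(0,1]$ be the length of the
projection of $\nu(x)$ onto $L$. On such pairs $(E,x)$ define the
measures
\[
 m_j(dE,dx)=\frac1{k\kappa_k}\,H^E_{k-j}(x)\,\Hd^{k-1}(dx)\,\mu(dE)\,,
 \quad 1\le j\le k\,,
\]
where $\Hd^{k-1}$ is Hausdorff measure on $E\cap\partial K$. The
following local form of Crofton's formula says that under $m_j$ the
variable $\xi$ is independent of $x$ and has the same law for all
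bodies.

\begin{lemma}\label{lem:crofton}
Let $K$ be smooth and $1\le j\le k$. For every Borel function
$\varphi\ge0$,
\[
 \int\varphi(x,\xi)\,dm_j=r\int_{\partial K}H_{k-j}(x)\int_0^1
 \varphi(x,\xi)\,\xi^j(1-\xi^2)^{r/2-1}\,d\xi\,\sigma(dx)\,.
\]
\end{lemma}

\begin{proof}
Let $S_x$ be the second fundamental form of $\partial K$ at $x$, and
let $T=L\cap\nu(x)^\perp$. By Meusnier's theorem, the second
fundamental form of $E\cap\partial K$ in $E$ is $\xi^{-1}S_x|_T$. The
orthogonal projection from $\partial K$ to $L^\perp$ has Jacobian
$\xi$. So the coarea formula turns the left-hand side into
\[
 \frac{n\kappa_n}{k\kappa_k\kappa_r}\int_{\partial K}\int
 \varphi(x,\xi)\,\xi^{1+j-k}H_{k-j}(S_x|_T)\,dL\,\sigma(dx)\,,
\]
where $H_i$ of a quadratic form is the average of its principal
$i\times i$ minors in any orthonormal basis. Fix $x$. By invariance
under the orthogonal maps fixing $\nu(x)$, the space $T$ is a uniform
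$(k-1)$-dimensional subspace of $\nu(x)^\perp$, independent of $\xi$.
Choosing the bases at random shows that $H_{k-j}(S_x|_T)$ has mean
$H_{k-j}(x)$. Finally, $\xi$ has the density
\[
 \frac{k\kappa_k\,r\kappa_r}{n\kappa_n}\,\xi^{k-1}(1-\xi^2)^{r/2-1}\,,
 \quad 0<\xi<1\,.\qedhere
\]
\end{proof}

\begin{lemma}[Theorems 1.1 and 2.6 in \cite{An07}]\label{lem:andrews}
Let $n\ge3$ and let $K\subset\R^n$ be smooth. The flow of $\partial K$
with inner normal velocity $H_k/H_{k-1}$ defines a smooth family of
smooth convex bodies, which shrinks to a point in finite time.
\end{lemma}

Andrews, Hu and Li \cite[Sec.~7]{AHL20} used contracting flows to
reprove inequalities of the type \eqref{eq:alex}. What matters here is
that this one flow satisfies $k$ sharp estimates at once. For $r\ge2$
put
\[
 q(K)=b(K)^{r-1}/U_{r-1}(K)\,.
\]
By \eqref{eq:alex}, $q(K)\le1$, with equality only for balls.

\begin{lemma}\label{lem:flow}
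Let $r\ge2$, let $K$ be smooth and $b=b(K)$. There is a smooth family
of smooth bodies $K_s$, $0<s\le b$, with $K_b=K$ and $b(K_s)=s$, whose
outer normal velocity $v$ is positive and satisfies
\[
 \int_{\partial K_s}v^{i+1}H_{k-i}\,d\sigma\le q(K_s)^{2i}\,s^{r+i-1}\,,
 \quad 1\le i\le k\,.
\]
\end{lemma}

\begin{proof}
Put $Q=H_k/H_{k-1}$. Along the flow of Lemma~\ref{lem:andrews} the
radius $b(\cdot)$ has a negative derivative, by \eqref{eq:variation},
and tends to $0$. So we may take it as the parameter $s$. Then
$v=\lambda Q$ with $\lambda=\lambda(s)>0$. Differentiating
$U_r(K_s)=s^r$ gives
\[
 \lambda\int QH_k\,d\sigma=s^{r-1}\,.
\]
By the Cauchy--Schwarz inequality,
\[
 \int QH_k\,d\sigma\ge\frac{(\int H_k\,d\sigma)^2}{\int H_{k-1}\,d\sigma}
 =\frac{U_{r-1}(K_s)^2}{s^r}\,,
\]
whence $\lambda\le s\,q(K_s)^2$. Newton's inequalities give
$Q^iH_{k-i}\le H_k$, and therefore
\[
 \int v^{i+1}H_{k-i}\,d\sigma\le\lambda^{i+1}\int QH_k\,d\sigma
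 =\lambda^is^{r-1}\le q(K_s)^{2i}s^{r+i-1}\,.\qedhere
\]
\end{proof}

Two more lemmas are needed for $r=1$. Write
$E(u,y)=\{x:\,x\cdot u=y\}$. For a convex body $K$ of volume $V$, for
$u\ne0$ and for $0<\delta<V$, let $y(u,\delta)$ be the number such that
the cap $K(u,\delta)=\{x\in K:\,x\cdot u\ge y(u,\delta)\}$ has volume
$\delta$. Put
\[
 Z(u,\delta)=\int_{K(u,\delta)}x\cdot u\,dx=\int_0^\delta y(u,s)\,ds\,.
\]
Up to scaling, $Z(\cdot,\delta)$ is the support function of a section
of the lift zonoid \cite{KoM98} of the uniform distribution on $K$. The
next lemma is Dupin's theorem on the surface of buoyancy \cite{Du22}.

\begin{lemma}\label{lem:dupin}
The function $Z(\cdot,\delta)$ is homogeneous of degree $1$ and of
class $C^2$ on $\R^n\setminus\{0\}$. Its Hessian is
$|u|^{-1}\int_C(x-c)(x-c)^\top dx$, where
$C=K\cap E(u,y(u,\delta))$ and $c$ is the centroid of $C$.
\end{lemma}

\begin{proof}
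Homogeneity is clear. For continuous $\varphi$, the integral of
$\varphi$ over $\{x\in K:\,x\cdot u\ge y\}$ is a $C^1$ function of
$(u,y)$ as long as $E(u,y)$ meets the interior of $K$, and its gradient
is $|u|^{-1}\int_{K\cap E(u,y)}\varphi(x)\,(x,-1)\,dx$. To see this,
write the hyperplanes as graphs over a fixed one and differentiate
under the integral sign; the relative boundary of the section is a null
set. Taking $\varphi=1$, the implicit function theorem gives
$\nabla_uy(u,\delta)=c$. Hence $a(u)=\int_{K(u,\delta)}x\,dx$ is of
class $C^1$, with derivative
\[
 |u|^{-1}\int_Cx(x-c)^\top dx=|u|^{-1}\int_C(x-c)(x-c)^\top dx\,.
\]
This matrix is symmetric and annihilates $u$. So $Z(u,\delta)=a(u)\cdot
u$ has gradient $a(u)$, and the claim follows.
\end{proof}

Let $T_\theta f(u)$ be the mean of $f(u\cos\theta+e\sin\theta)$ over
the unit vectors $e\perp u$. By the Funk--Hecke theorem, $T_\theta$
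multiplies spherical harmonics of degree $\ell$ by
$P_\ell(\cos\theta)$, where $P_\ell$ is the Legendre polynomial of
dimension $n$ with $P_\ell(1)=1$.

\begin{lemma}\label{lem:legendre}
If $\ell\ge2$ is even and $0<\theta_0\le\pi/2$, then
$\int_0^{\theta_0}(P_\ell(\cos\theta)-\cos^2\theta)\,d\theta<0$.
\end{lemma}

\begin{proof}
Let $\ell=2m$. We claim that
$P_\ell(\cos\theta)=\sum_{i=0}^ma_i\cos2i\theta$ with $a_i\ge0$,
$\sum a_i=1$ and $a_0<1/2$. For $n=2$ this holds with $a_m=1$. For
$n\ge3$ put $\lambda=(n-2)/2$ and $\gamma_i=\binom{i+\lambda-1}{i}$. By
\cite[Sec.~4.9]{Sz75}, $P_\ell(\cos\theta)$ is a positive multiple of
$\sum_{i=-m}^m\gamma_{m-i}\gamma_{m+i}\cos2i\theta$. The claim follows,
because
\[
 \frac{a_1}{a_0}=\frac{2m}{m+1}\cdot\frac{\lambda+m}{\lambda+m-1}>1\,.
\]
Since $|\sin2i\theta_0|\le i\sin2\theta_0$ and
$\sin2\theta_0<2\theta_0$, we obtain
\[
 \int_0^{\theta_0}P_\ell(\cos\theta)\,d\theta
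 \le a_0\theta_0+(1-a_0)\frac{\sin2\theta_0}{2}
 <\frac{\theta_0}2+\frac{\sin2\theta_0}4
 =\int_0^{\theta_0}\cos^2\theta\,d\theta\,.\qedhere
\]
\end{proof}

\section{Tail comparison in Wicksell's corpuscle problem}
\label{sec:tail}

We first compare a single particle with a ball, beginning with
hyperplane sections.

\begin{theorem}\label{thm:hyper}
Let $r=1$ and $j\in\{1,k\}$. For every convex body $K$ and every $t>0$,
\[
 J_j(K,t)\le J_j(b(K)B^n,t)\,,
\]
with equality if and only if $K$ is a ball.
\end{theorem}

\begin{proof}
Let $h$ be the support function of $K$, and let $\av{\cdot}$ denote the
mean over unit vectors $u$. Then $b=b(K)=\av h$ and
\begin{equation}\label{eq:mu1}
 \int\varphi\,d\mu=\frac12\av{\int_\R\varphi(E(u,y))\,dy}.
\end{equation}

\emph{Case I, $j=k$.} Put
$\rho(u,\delta)=\rho_k(K\cap E(u,y(u,\delta)))$ for $|u|=1$ and
$0<\delta<V$. This function is positive and continuous, and
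\begin{equation}\label{eq:quantile}
 y(u,0+)=h(u)\,,\qquad
 \partial_\delta y(u,\delta)=-\frac1{\kappa_k\rho(u,\delta)^k}\,.
\end{equation}
We average over directions at fixed $\delta$, setting
\[
 \bar y(\delta)=\av{y(\cdot,\delta)},\qquad
 \bar\rho(\delta)=\av{\rho(\cdot,\delta)^{-k}}^{-1/k},\qquad
 \Lambda(\delta)=\frac{k+2}{\kappa_k}\av{Z(\cdot,\delta)}.
\]
Then $\bar y'=-1/(\kappa_k\bar\rho^k)$ and
$\Lambda'=(k+2)\bar y/\kappa_k$. Since $y(u,V-\delta)=-y(-u,\delta)$,
we have $\bar y(V-\delta)=-\bar y(\delta)$ and
$\bar\rho(V-\delta)=\bar\rho(\delta)$. Thus $\bar y$ decreases from $b$
to $-b$ and is positive on $(0,V/2)$.

On the unit sphere the Euclidean Laplacian of $Z(\cdot,\delta)$ equals
$kZ$ plus the spherical Laplacian, and the latter has mean zero. Among
$k$-dimensional sets of given volume, the ball has the least polar
moment of inertia. So Lemma~\ref{lem:dupin} yields
\[
 k\av Z=\av{\int_C|x-c|^2\,dx}\ge\frac{k\kappa_k}{k+2}\av{\rho^{k+2}}.
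\]
Together with the inequality between power means this gives
\begin{equation}\label{eq:inertia}
 \bar\rho^{\,k+2}\le\av{\rho^{k+2}}\le\Lambda\,.
\end{equation}
Consequently, on $(0,V/2)$,
\[
 \bigl(\Lambda^{2/(k+2)}\bigr)'
 =\frac{2\bar y}{\kappa_k\Lambda^{k/(k+2)}}
 \le\frac{2\bar y}{\kappa_k\bar\rho^k}=-(\bar y^2)'\,.
\]
As $\Lambda(0+)=0$ and $\bar y(0+)=b$, it follows that
\begin{equation}\label{eq:circle}
 \bar\rho^{\,2}\le\Lambda^{2/(k+2)}\le b^2-\bar y^2
 \quad\text{on }(0,V/2]\,.
\end{equation}
By symmetry, $\bar\rho^{\,2}\le b^2-\bar y^2$ on $(0,V)$. Now
\eqref{eq:mu1}, \eqref{eq:quantile} and Jensen's inequality give
\begin{align*}
 J_k(K,t)&=\frac1{2\kappa_k}\int_0^V\av{\min\{1,t\rho^{-k}\}}d\delta
 \le\frac1{2\kappa_k}\int_0^V\min\{1,t\bar\rho^{-k}\}\,d\delta\\
 &=\frac12\int_0^V\min\{\bar\rho^k,t\}\,|\bar y'|\,d\delta
 \le\frac12\int_{-b}^b\min\{(b^2-y^2)^{k/2},t\}\,dy=J_k(bB^n,t)\,.
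\end{align*}

Suppose that equality holds. Then $\bar\rho^{\,2}=b^2-\bar y^2$ for all
small $\delta$, so \eqref{eq:circle} and \eqref{eq:inertia} are
equalities for these $\delta$. Hence $\rho(u,\delta)$ does not depend
on $u$, and almost all the sections $C$ are balls. Fix such a $\delta$.
By Lemma~\ref{lem:dupin}, $Z(\cdot,\delta)$ has the same Hessian as a
constant multiple of $|u|$. On the sphere it is therefore a constant
plus a linear function. By \eqref{eq:quantile},
$Z(u,\delta)-\delta h(u)$ is constant on the sphere. Thus $K$ is a
ball.

\emph{Case II, $j=1$.} Write $h=g+\psi$ with $g$ even and $\psi$ odd.
For $0<\theta\le\pi/2$ put
\[
 C(u,\theta)=K\cap E\bigl(u,\psi(u)+g(u)\cos\theta\bigr)\,,\qquad
 \rho(u,\theta)=\rho_1(C(u,\theta))\,.
\]
Since $E(u,y)=E(-u,-y)$, formula \eqref{eq:mu1} becomes
\begin{equation}\label{eq:J1}
 J_1(K,t)=\int_0^{\pi/2}\av{g\min\{\rho(\cdot,\theta),t\}}
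 \sin\theta\,d\theta\,.
\end{equation}
For a unit vector $e\perp u$, the inclusion $C(u,\theta)\subset K$
gives
\begin{equation}\label{eq:support}
 h_{C(u,\theta)}(e)\sin\theta+\bigl(\psi(u)+g(u)\cos\theta\bigr)\cos\theta
 \le h(u\cos\theta+e\sin\theta)\,,
\end{equation}
where $h_{C(u,\theta)}$ is the support function of the section. Its
mean over $e$ is $\rho(u,\theta)$. Average \eqref{eq:support} over $e$,
multiply by $g(u)$ and average over $u$. The terms containing $\psi$
are odd and drop out. If $g=b+\sum g_\ell$ is the expansion into
spherical harmonics, with $\ell\ge2$ even, we get
\[
 \av{g\rho(\cdot,\theta)}\sin\theta
 \le\av{g\,T_\theta g}-\av{g^2}\cos^2\theta
 =b^2\sin^2\theta+\sum_\ell\av{g_\ell^2}
 \bigl(P_\ell(\cos\theta)-\cos^2\theta\bigr)\,.
\]
Let $\theta_0=\arcsin\min\{t/b,1\}$. Bound the minimum in \eqref{eq:J1}
by $\rho$ for $\theta<\theta_0$ and by $t$ otherwise. By
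Lemma~\ref{lem:legendre},
\[
 J_1(K,t)\le b^2\int_0^{\theta_0}\sin^2\theta\,d\theta+tb\cos\theta_0
 =J_1(bB^n,t)\,.
\]

If equality holds, then all $g_\ell$ vanish. So $K$ has constant width
and is strictly convex. Let $x(w)$ be its boundary point with outer
normal $w$. By continuity, \eqref{eq:support} is an equality for all
$u$, $e$ and $0<\theta<\theta_0$. This means that $x(w)\in C(u,\theta)$
for $w=u\cos\theta+e\sin\theta$, that is, $\psi(u)=(x(w)-bw)\cdot u$.
For fixed $w$ this holds for all $u$ near $w$. Thus $\psi$ is locally
linear, hence linear because the sphere is connected, and $K$ is a
ball.
\end{proof}

In higher codimension all intrinsic volumes of the section can be
treated together. Indeed, the proof reaches the volume by induction
through the lower ones.

\begin{theorem}\label{thm:codim}
Let $r\ge2$ and $1\le j\le k$. For every convex body $K$ and every
$t>0$,
\[
 J_j(K,t)\le J_j(b(K)B^n,t)\,,
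\]
with equality if and only if $K$ is a ball.
\end{theorem}

\begin{proof}
Put $b=b(K)$. If $t\ge b^j$, then \eqref{eq:crofton} and
\eqref{eq:alex} give
\[
 J_j(K,t)\le c_jU_{r+j}(K)\le c_jb^{r+j}=J_j(bB^n,t)\,,
\]
with equality only for balls. So let $t<b^j$, and put
$R=(b^2-t^{2/j})^{1/2}\in(0,b)$.

\emph{Step 1: the planes missing an inner body.} Assume that $K$ is
smooth, and take the family $K_s$ from Lemma~\ref{lem:flow}. Let $\cE$
be the set of planes that miss $K_R$. For $R\le s\le b$ and
$0\le i\le k$ define
\[
 I_i(s)=\int_\cE X_i(K_s,E)\,\mu(dE)\,,\qquad
 I_i^*(s)=r\int_R^s(s^2-y^2)^{i/2}y^{r-1}\,dy\,.
\]
Thus $I_i^*$ is the value of $I_i$ for concentric balls. By
\eqref{eq:crofton},
\begin{equation}\label{eq:start}
 I_0(s)=s^r-R^r=I_0^*(s)\,.
\end{equation}

Let $i\ge1$ and $E\in\cE$. The function $s\mapsto X_i(K_s,E)$ is
non-decreasing and vanishes until $K_s$ touches $E$. It is continuous
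at that moment, since the section is then a single point. Afterwards
$E$ meets the interior of $K_s$, and the sections form a smooth family
with outer normal velocity $v/\xi$ in $E$. Apply \eqref{eq:variation}
in $E$ and integrate over $\cE$, using Tonelli's theorem. With $m_i$
formed for the body $K_s$, this gives $I_i(s)=\int_R^sD_i(\tau)\,d\tau$
and
\begin{equation}\label{eq:D}
 D_i(s)=i\int\one_\cE\,\frac v\xi\,dm_i\,,\qquad
 I_{i-1}(s)=\int\one_\cE\,dm_i\,.
\end{equation}

\emph{Step 2: a differential inequality.} Fix $s\in(R,b]$ and
$1\le i\le k$, and put $z=(1-R^2/s^2)^{1/2}$. We use the bound
\[
 \one_\cE\,\frac v\xi\le\frac{\one_\cE}{z}
 +\Bigl(\frac v\xi-\frac1z\Bigr)_+\,.
\]
It is exact for concentric balls, where $v=1$ and $E\in\cE$ means
$\xi<z$. (For chords, a related splitting by the angle of incidence is
used in \cite{FLZ26,FILYYYZ26}.) Let $\omega(\xi)=(1-\xi^2)^{r/2-1}$
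for $0\le\xi<1$ and $\omega(\xi)=0$ for $\xi\ge1$. By \eqref{eq:D} and
Lemma~\ref{lem:crofton},
\begin{equation}\label{eq:split}
 D_i(s)\le\frac iz\,I_{i-1}(s)+i\int_{\partial K_s}f(v)H_{k-i}\,d\sigma\,,
\end{equation}
where
\[
 f(w)=r\int_0^1\Bigl(\frac w\xi-\frac1z\Bigr)_+\xi^i\omega(\xi)\,d\xi\,,
 \quad w\ge0\,.
\]
We have $f(0)=0$ and
\[
 f'(w)=r\int_0^{wz}\xi^{i-1}\omega(\xi)\,d\xi
 =r\,w^i\int_0^z\eta^{i-1}\omega(w\eta)\,d\eta\,.
\]
Since $r\ge2$, the function $\omega$ is non-increasing, and hence so is
$f'(w)/w^i$. Put
\[
 A=A_i(s)=\frac{f'(1)}{i+1}
 =\frac r{i+1}\int_0^z\eta^{i-1}\omega(\eta)\,d\eta>0\,.
\]
Then $f(w)-Aw^{i+1}$ is non-decreasing on $[0,1]$ and non-increasing on
$[1,\infty)$. Therefore
\[
 f(w)\le(f(1)-A)+Aw^{i+1}\qquad\text{and}\qquad f(1)-A\ge0\,.
\]
By \eqref{eq:variation} and \eqref{eq:alex},
$\int H_{k-i}\,d\sigma=U_{r+i-1}(K_s)\le s^{r+i-1}$. Inserting this and
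Lemma~\ref{lem:flow} into \eqref{eq:split}, we obtain
\begin{equation}\label{eq:diffineq}
 D_i(s)\le\frac iz\,I_{i-1}(s)+i\,s^{r+i-1}
 \Bigl[f(1)-A_i(s)\bigl(1-q(K_s)^{2i}\bigr)\Bigr]\,.
\end{equation}

On the other hand, the substitution $y=s(1-\xi^2)^{1/2}$ shows that
\[
 I^*_{i-1}(s)=r\,s^{r+i-1}\int_0^z\xi^i\omega(\xi)\,d\xi\,,\qquad
 (I_i^*)'(s)=i\,r\,s^{r+i-1}\int_0^z\xi^{i-1}\omega(\xi)\,d\xi\,.
\]
Hence
\begin{equation}\label{eq:diffeq}
 (I_i^*)'(s)=\frac iz\,I^*_{i-1}(s)+i\,s^{r+i-1}f(1)\,.
\end{equation}
Start from \eqref{eq:start} and compare \eqref{eq:diffineq} with
\eqref{eq:diffeq}. As $q\le1$, induction on $i$ gives $I_i\le I_i^*$ on
$[R,b]$ for all $i\le k$.

The planes outside $\cE$ have measure $R^r$, so
$J_j(K,t)\le I_j(b)+tR^r$. By \eqref{eq:Jball} and the choice of $R$,
we have $J_j(bB^n,t)=I_j^*(b)+tR^r$. Keeping the last term of
\eqref{eq:diffineq} for $i=j$, we conclude that
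\begin{equation}\label{eq:deficit}
 J_j(bB^n,t)-J_j(K,t)\ge j\int_R^b s^{r+j-1}A_j(s)
 \bigl(1-q(K_s)^{2j}\bigr)\,ds\ge0\,.
\end{equation}
Note that the function $A_j$ depends only on $r$, $j$ and $R$.

\emph{Step 3: general bodies.} Let $K$ be any convex body other than a
ball, and fix $q_0$ with $q(K)<q_0<1$. Choose smooth bodies $K^m\to K$
with $b(K^m)=b$, and let $K^m_s$ be their families from
Lemma~\ref{lem:flow}. We claim that for some $\varepsilon\in(0,b-R)$
and all large $m$,
\begin{equation}\label{eq:uniform}
 q(K^m_s)\le q_0\,,\quad b-\varepsilon\le s\le b\,.
\end{equation}
Otherwise there are $m_l\to\infty$ and $s_l\to b$ with
$q(K^{m_l}_{s_l})>q_0$. By Blaschke's selection theorem we may assume
that these bodies converge to a compact convex set $K'\subset K$, and
then $U_r(K')=b^r=U_r(K)$. If $K'\ne K$, some hyperplane strictly
separates $K'$ from a ball contained in $K$. The $k$-planes that meet
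this ball and are nearly parallel to the hyperplane miss $K'$. They
have positive measure, which contradicts \eqref{eq:crofton} with $j=0$.
So $K'=K$, and continuity gives $q(K)\ge q_0$, again a contradiction.

By \eqref{eq:deficit} and \eqref{eq:uniform}, the difference
$J_j(bB^n,t)-J_j(K^m,t)$ is bounded below by a positive constant for
all large $m$. Letting $m\to\infty$ gives $J_j(K,t)<J_j(bB^n,t)$.
\end{proof}

Averaging over the particles gives the result announced in
Section~\ref{sec:wicksell}.

\begin{corollary}\label{cor:main}
For a particle system as in Section~\ref{sec:wicksell} and $j$ as in
\eqref{eq:range}, inequality \eqref{eq:main} holds for all $x>0$. If
equality holds for one $x>0$, then $\Xi$ is almost surely a ball.
\end{corollary}

\begin{proof}
By \eqref{eq:G} and Fubini's theorem,
\[
 \E\,J_j(\Xi,x^j)=M_r\int_0^xj\,u^{j-1}(1-G_j(u))\,du<\infty\,.
\]
The same identity holds with $b(\Xi)B^n$ and $F^{(r)}$ in place of
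$\Xi$ and $G_j$. Now apply Theorems~\ref{thm:hyper} and
\ref{thm:codim}.
\end{proof}

The integration in \eqref{eq:main} cannot be omitted. Let all particles
be congruent to an ellipsoid with $k$ semi-axes $1+r\varepsilon$ and
$r$ semi-axes $1-k\varepsilon$. Since $b$ is a smooth symmetric
function of the semi-axes, $b=1+O(\varepsilon^2)$. One section is a
ball of radius $1+r\varepsilon$. Hence $G_j(b)<1=F^{(r)}(b)$ for small
$\varepsilon>0$.

\begin{corollary}\label{cor:moments}
Let $K$ be a convex body and let $j$ be as in \eqref{eq:range}. Then
\[
 \int_{K\cap E\ne\emptyset}\rho_j(K\cap E)^p\,\mu(dE)\quad
 \begin{cases}
  \le c_p\,b(K)^{r+p}\,, & 0<p\le j\,,\\
  \ge c_p\,b(K)^{r+p}\,, & -2<p<0\,,
 \end{cases}
\]
with equality if and only if $K$ is a ball.
\end{corollary}

\begin{proof}
The right-hand side is the value for the ball $b(K)B^n$, and it is
finite. The case $p=j$ follows from \eqref{eq:crofton} and
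\eqref{eq:alex}. Otherwise put $a=p/j$ and use
\[
 x^a=
 \begin{cases}
  a(1-a)\int_0^\infty\min\{x,t\}\,t^{a-2}\,dt\,, & 0<a<1\,,\\[1mm]
  a(a-1)\int_0^\infty(t-\min\{x,t\})\,t^{a-2}\,dt\,, & a<0\,,
 \end{cases}
\]
with $x=X_j(K,E)$. The planes hitting $K$ and those hitting $b(K)B^n$
have the same measure. So the claim follows from Tonelli's theorem and
Theorems~\ref{thm:hyper} and \ref{thm:codim}.
\end{proof}

Finally we return to the smallest observed section.

\begin{corollary}\label{cor:minima}
In the setting of Corollary~\ref{cor:main}, let $W_N$ and $W_N^*$ be
the minima of $N$ independent observations from $G_j$ and from
$F^{(r)}$ respectively. Then
\[
 \E\,W_N^{\,p}\le\E\,(W_N^*)^p\,,\quad N\ge1\,,\quad 0<p\le j\,.
\]
If $G_j$ lies in a domain of attraction for minima, then it is a
Weibull domain with index $\beta\le2$. If moreover $r=1$ and $F$ is
regularly varying at $0$ with exponent $\alpha>0$, then also
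$\beta\le\alpha+1$.
\end{corollary}

\begin{proof}
Let $Y$ and $Y^*$ have the distribution functions $G_j$ and $F^{(r)}$.
By \eqref{eq:main}, $\E\min\{Y^j,t\}\le\E\min\{(Y^*)^j,t\}$ for all
$t>0$. For $c\ge0$ the concave function $x\mapsto\min\{x^{p/j},c\}$ is
a positive mixture of the functions $\min\{x,t\}$. Hence
$\E\min\{Y^p,c\}\le\E\min\{(Y^*)^p,c\}$. Replacing the observations one
at a time, conditionally on the others, proves the first claim.

Since $G_j$ and $F^{(r)}$ are non-decreasing, \eqref{eq:main} implies
\begin{equation}\label{eq:pointwise}
 G_j(x)\ge jx^{-j}\int_{x/2}^xu^{j-1}F^{(r)}(u)\,du
 \ge\tfrac12F^{(r)}(x/2)\,.
\end{equation}
From \eqref{eq:wicksell} and the bound $1-(1-a)^{r/2}\ge a/2$ for
$0\le a\le1$, we get
\[
 F^{(r)}(x)\ge\frac{x^2}{2M_r}\int_x^\infty u^{r-2}\,dF(u)\,.
\]
So $\liminf_{x\downarrow0}x^{-2}G_j(x)>0$, and $G_j$ has lower endpoint
$0$. This excludes the Fr\'echet domain and, by
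\cite[Lemma~2.3]{KM06}, the Gumbel domain. In the Weibull case $G_j$ is
regularly varying at $0$ with exponent $\beta$, whence
$\beta=\lim_{x\downarrow0}\log G_j(x)/\log x\le2$. Under the additional
assumptions, $F^{(1)}$ is regularly varying at $0$ with exponent
$\min\{2,\alpha+1\}$ by \cite[Theorem~3.1]{KM06}, and
\eqref{eq:pointwise} gives the last claim.
\end{proof}

\end{document}
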